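# The Least Possible Bias of GANs Regularized with a Content Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazdieva et al. showed that a GAN regularized with a content loss of weight $\lambda$ is *biased* if its adversarial loss has vanishing first variation: the outputs do not follow the target distribution. We ask how small the bias can be made by choosing the adversarial loss. We consider low-resolution (LR) data in an $m$-dimensional cube, high-resolution (HR) data in a cube of any dimension $d\ge m$, and the squared distance between the input and the downsampled output as the content loss. Bias is the worst-case Wasserstein-1 error of the population solution, as $\lambda\to0$. Among all losses with expected sampling error at most $n^{-1/2}$, the least bias is zero exactly when $m\le3$ and has order $\lambda^{2/(m-4)}$ when $m\ge5$. Among maximum mean discrepancies (MMDs) with continuous kernels bounded by one, it is zero for $m\le2$, is $e^{-\Theta(1/\lambda)}$ for $m=3$, and has order $\lambda^{2/(m-3)}$ for $m\ge4$. We also find the optimal order for squared MMDs for every $m$. The HR dimension affects only the constants.

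**Keywords:** optimal transport, generative modeling, exact penalty, lower bounds

## 1 Introduction

Unpaired super-resolution (SR) methods commonly train a generator with two terms. An adversarial loss $\mathcal D$ compares its outputs with HR images, and a content loss with weight $\lambda$ ties each output to its input. Gazdieva et al. [11] proved that the solution is an optimal transport (OT) map, but onto the wrong distribution. Their theorem assumes equal input and output spaces and a loss with vanishing first variation at the target. It does not estimate the size of the bias, and they leave open how generally it holds.

It cannot hold for every loss, since the exact Wasserstein-1 loss can give no bias at all [20]. That loss, however, converges very slowly on samples in high dimension. Kernel losses and losses defined by norm-bounded neural discriminators converge at the rate $n^{-1/2}$. We call losses with this rate *root-$n$ losses* and determine how much bias they must have.

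**Contributions.** Our results concern the worst-case population bias for the quadratic content loss on cubes (§2). Table 1 collects them.

1. **General losses (§4).** For LR dimension $m\ge4$, every root-$n$ loss is biased on some pair of distributions, for every $\lambda>0$. No differentiability is assumed. For $m\le3$, we construct a root-$n$ loss that is unbiased for small $\lambda$. For $m\ge5$, we prove matching upper and lower bounds.

2. **Kernel losses (§5).** We find the least bias over all continuous kernels bounded by one, both for the MMD and for its square. Kernels become biased one dimension earlier than general losses.

3. **Unequal dimensions (§4, §5).** The upper bounds control the entire HR distribution, yet their rates involve only the LR dimension.

| LR dimension | Best root-$n$ loss | Best $\mathrm{MMD}$ | Best $\mathrm{MMD}^2$ |
|---|---|---|---|
| $m=1,2$ | $0$ | $0$ | $\lambda$ |
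| $m=3$ | $0$ | $e^{-\Theta(1/\lambda)}$ | $\lambda\log^2(1/\lambda)$ |
| $m=4$ | between $e^{-C/\lambda^2}$ and $e^{-\kappa/\lambda}$ | $\lambda^2$ | $\lambda^{1/2}$ |
| $m\ge5$ | $\lambda^{2/(m-4)}$ | $\lambda^{2/(m-3)}$ | $\lambda^{1/(m-2)}$ |

*Table 1. Order of the least worst-case bias for small $\lambda$, for any fixed HR dimension $d\ge m$. The bounds match except for general losses at $m=4$.*

**Notation.** We write $\mathcal P(\mathcal Y)$ for the probability measures on $\mathcal Y$, $T_\#$ for push-forward, and $\mathbb W_p$ for the Euclidean Wasserstein distances. The empirical measure of $n$ independent samples from $\mathbb Q$ is $\widehat{\mathbb Q}_n$. Positive constants $C,\kappa$ depend only on $m,d$ and may change between occurrences. The same applies to the constants in $\asymp$ and $\Theta$.

## 2 Unpaired Super-Resolution and Its Losses

Let $1\le m\le d$, $\mathcal X=[-1,1]^m$ and $\mathcal Y=[-1,1]^d$. The downsampling $S:\mathcal Y\to\mathcal X$ keeps the first $m$ coordinates. The other coordinates represent fine details. We identify $\mathcal X$ with $\mathcal X\times\{0\}\subset\mathcal Y$. The content cost is
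$$c(x,y)=\tfrac12\|x-Sy\|^2, \tag{1}$$
which for $d=m$ is the usual quadratic cost. Given an absolutely continuous LR distribution $\mathbb P\in\mathcal P(\mathcal X)$ and an HR distribution $\mathbb Q\in\mathcal P(\mathcal Y)$, the regularized GAN solves
$$\inf_{T:\mathcal X\to\mathcal Y}\Big[\mathcal D(T_\#\mathbb P,\mathbb Q)+\lambda\int c(x,T(x))\,d\mathbb P(x)\Big]. \tag{2}$$

**General losses.** A *loss* is a function $\mathcal D:\mathcal P(\mathcal Y)^2\to[0,\infty]$ that vanishes on the diagonal and is weakly lower semicontinuous in its first argument. It is a *root-$n$ loss* if
$$\mathbb E\,\mathcal D(\widehat{\mathbb Q}_n,\mathbb Q)\le n^{-1/2}\qquad\text{for all }\mathbb Q\text{ and all }n\ge1. \tag{3}$$
The constant $1$ is a normalization, since rescaling $\mathcal D$ amounts to rescaling $\lambda$.

For example, an integral probability metric (IPM) is a loss $\sup_{g\in\mathcal G}|\int g\,d(\mathbb Q'-\mathbb Q)|$ with continuous discriminators $g$. If $\mathcal G$ has Rademacher complexity $O(n^{-1/2})$, a multiple of this loss satisfies (3). This covers neural networks of fixed architecture with bounded weights and Lipschitz activations [3].

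**Kernel losses.** A kernel $k$ on $\mathcal Y$ is *admissible* if it is continuous, positive semidefinite and satisfies $k(y,y)\le1$. Put $\|\mu\|_k^2=\iint k\,d\mu\,d\mu$ and $\mathrm{MMD}_k(\mathbb Q',\mathbb Q)=\|\mathbb Q'-\mathbb Q\|_k$ [12]. Since $\mathbb E\|\widehat{\mathbb Q}_n-\mathbb Q\|_k^2\le1/n$, both $\mathrm{MMD}_k$ and $\mathrm{MMD}_k^2$ are root-$n$ losses. The Gaussian kernel $k_G(y,y')=e^{-\|y-y'\|^2}$ is admissible, and its MMD separates distributions.

## 3 Background on Optimal Transport

**Primal form.** Let $\mathrm{Cost}(\mathbb P,\mathbb Q)$ be the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\mathbb P$ and $\mathbb Q$. The cost (1) is $2\sqrt m$-Lipschitz in each variable, so
$$|\mathrm{Cost}(\mathbb P,\mathbb Q)-\mathrm{Cost}(\mathbb P',\mathbb Q')|\le2\sqrt m\,\big[\mathbb W_1(\mathbb P,\mathbb P')+\mathbb W_1(\mathbb Q,\mathbb Q')\big]. \tag{4}$$
Following [11], we pass from maps to distributions through
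$$\mathcal F(\mathbb Q')=\mathcal D(\mathbb Q',\mathbb Q)+\lambda\,\mathrm{Cost}(\mathbb P,\mathbb Q'). \tag{5}$$
This functional has a minimizer $\mathbb Q^\lambda$ by compactness.

For a nonatomic source and a continuous cost, the Monge and Kantorovich values agree [14]. Hence (2) equals $\min\mathcal F$. If $T^\lambda$ solves (2), then $T^\lambda_\#\mathbb P$ minimizes $\mathcal F$. So does every weak limit point of the output distributions of a minimizing sequence for (2).

**Dual form.** By Kantorovich duality [19, Theorem 5.10], each pair $\mathbb P,\mathbb Q$ has a potential $f(z)=\min_{x\in\mathcal X}[\frac12\|x-z\|^2-\varphi(x)]$, with $\varphi$ continuous, such that
$$\mathrm{Cost}(\mathbb P,\mathbb Q')\ge\mathrm{Cost}(\mathbb P,\mathbb Q)+\int f\circ S\,d(\mathbb Q'-\mathbb Q)\quad\text{for all }\mathbb Q'. \tag{6}$$
After adding a constant, $f$ belongs to
$$\mathcal C=\big\{f:\mathcal X\to\mathbb R\ :\ f(0)=0,\ f\text{ is }2\sqrt m\text{-Lipschitz},\ \tfrac12\|\cdot\|^2-f\text{ is convex}\big\}.$$

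**Penalized optimal transport.** Wang et al. [20] proved that the $\mathbb W_1$ loss is an exact penalty for the distance cost. By (4), the same holds for (1) when $\lambda<1/(2\sqrt m)$. Saito and Nakano [15] proved convergence of the squared-MMD penalty method for the quadratic Monge problem, without a Wasserstein rate. Manupriya et al. [13] studied duality and estimation for MMD-penalized OT. Carlier et al. [7] obtained rates for optimal values under penalized moment constraints. These works take the penalty as given. We know of no earlier result on the least bias over a class of penalties.

**Limits of small discriminator classes.** It is known that a loss which generalizes quickly can be small on distributions that are far apart [2, 18]. E and Wojtowytsch [10] used Monte Carlo rates to derive lower bounds for approximating Lipschitz functions. Our lower bound for $m\ge5$ adapts their idea. Schölpple and Steinwart [16] determined, apart from limiting cases, which classical smoothness spaces lie inside a reproducing kernel Hilbert space with a bounded kernel. Our kernel threshold is of a related kind, and we resolve its limiting dimension $m=3$.

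## 4 Optimal Bias of Root-$n$ Losses

Define
$$\mathrm{Bias}_\lambda(\mathcal D)=\sup\ \mathbb W_1(\mathbb Q^\lambda,\mathbb Q),$$
where the supremum runs over absolutely continuous $\mathbb P$, all $\mathbb Q$, and all minimizers $\mathbb Q^\lambda$ of (5). Let $B(\lambda)$ be the infimum of $\mathrm{Bias}_\lambda(\mathcal D)$ over root-$n$ losses. The loss may be tuned to $\lambda,m,d$, but it must serve all pairs $\mathbb P,\mathbb Q$.

We have $\mathrm{Bias}_{t\lambda}(t\mathcal D)=\mathrm{Bias}_\lambda(\mathcal D)$, and $t\mathcal D$ remains a root-$n$ loss for $0<t\le1$. Therefore $B$ is nondecreasing.

We begin with one tool for lower bounds and one for upper bounds. All proofs are in Appendix A.

**Lemma 1 (A cheap competitor forces bias).** *For every loss, every $\mathbb P\in\mathcal P(\mathcal X)$ and all $\mathbb Q,\mathbb Q'\in\mathcal P(\mathcal Y)$,*
$$2\sqrt m\,\mathrm{Bias}_\lambda(\mathcal D)\ge\mathrm{Cost}(\mathbb P,\mathbb Q)-\mathrm{Cost}(\mathbb P,\mathbb Q')-\mathcal D(\mathbb Q',\mathbb Q)/\lambda .$$

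For upper bounds, take an integer $N\ge2$ and put $h=2/N$. Divide $\mathcal Y$ into closed cubes $I_a$ of side $h$, indexed by the set $\Gamma$ of their centers. Define
$$\tilde c(x,a)=\min_{y\in I_a}c(x,y)=\tfrac12\sum_{i\le m}\big(|x_i-a_i|-h/2\big)_+^2, \tag{7}$$
and let $\widetilde{\mathrm{Cost}}$ be the corresponding OT cost. Given a seminorm $\|\cdot\|_*$ on $\mathbb R^\Gamma$ and $p\in\{1,2\}$, the *grid problem* is
$$\min_{q'\in\mathcal P(\Gamma)}\big[\|q'-q\|_*^p+\lambda\,\widetilde{\mathrm{Cost}}(\mathbb P,q')\big]. \tag{8}$$

**Lemma 2 (From the grid to a continuous loss).** *Suppose that, for all $\mathbb P\in\mathcal P(\mathcal X)$ and $q\in\mathcal P(\Gamma)$, every minimizer of (8) satisfies $\mathbb W_1(q',q)\le\varepsilon$. Then there is a continuous partition of unity $(\phi_a)_{a\in\Gamma}$ on $\mathcal Y$ such that the loss*
$$\mathcal D(\mathbb Q',\mathbb Q)=\|\phi(\mathbb Q')-\phi(\mathbb Q)\|_*^p,\qquad \phi(\mathbb Q)=\Big(\int\phi_a\,d\mathbb Q\Big)_{a\in\Gamma},$$
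*satisfies $\mathrm{Bias}_\lambda(\mathcal D)\le\varepsilon+3\sqrt d\,h$.*

**Theorem 1 (The least bias of a root-$n$ loss).** *In the setting of §2, the following hold for all sufficiently small $\lambda>0$.*

1. *If $m\le3$, then $B(\lambda)=0$, and one loss attains this for all such $\lambda$.*
2. *If $m=4$, then $e^{-C/\lambda^2}\le B(\lambda)\le e^{-\kappa/\lambda}$.*
3. *If $m\ge5$, then $B(\lambda)\asymp\lambda^{2/(m-4)}$.*

*All upper bounds are achieved by IPMs. Moreover, for $m\ge5$ and every $0<\lambda\le50/m$,*
$$B(\lambda)\ge\frac{\sqrt m}{6}\Big(\frac{m\lambda}{50}\Big)^{2/(m-4)}. \tag{9}$$

> **Corollary 1.** A root-$n$ loss and a weight $\lambda>0$ with $\mathrm{Bias}_\lambda(\mathcal D)=0$ exist if and only if $m\le3$.

**Example 1.** The LR patches in the experiments of [11] have $m=3\cdot32\cdot32=3072$ coordinates. For this $m$ and every $\lambda\ge10^{-100}$, inequality (9) and monotonicity give $B(\lambda)\ge0.14\sqrt m$. This is $7\%$ of the diameter of $\mathcal X$.

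**Remarks.** The hard pairs in our lower bounds may depend on the loss and on $\lambda$. For these pairs, *every* minimizer of (5) is biased.

One may also use the upsampling cost $\frac12\|(x,0)-y\|^2$. It has the same OT plans as (1), dominates it, and agrees with it on $\mathcal X\times\{0\}$, where all our hard targets and competitors lie. Our lower bounds therefore hold for this cost too, with $2\sqrt d$ in place of $2\sqrt m$ in Lemma 1. We prove the upper bounds for (1).

## 5 Optimal Bias of Kernel Losses

For $p\in\{1,2\}$, let $B_p(\lambda)$ be the infimum of $\mathrm{Bias}_\lambda(\mathrm{MMD}_k^p)$ over admissible kernels. These functions are also nondecreasing. The squared MMD has vanishing first variation, so it is a loss of the kind considered in the bias theorem of [11].

Our lower bounds use a perturbation concentrated near a hyperplane. Fix a smooth probability density $w$ on $\mathbb R^{m-1}$ supported in $\{\|z\|\le1/4\}$. Below, $\hat\sigma$ denotes the Fourier transform of $\sigma$.

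**Lemma 3 (Every kernel overlooks some thin perturbation).** *Let $m\ge3$. Let $\sigma$ be integrable, supported in $[-\frac14,\frac14]$, and such that $|\hat\sigma(t)|\le\alpha|t|^{(m-1)/2}$ for all $t$. For every admissible $k$, there is an isometry $g$ of $\mathbb R^m$ that maps $\{\|z\|\le\frac12\}$ into $\mathcal X$ and satisfies $\|g_\#(\sigma\otimes w)\|_k\le C\alpha$.*

For upper bounds, we build a kernel whose grid problem obeys a maximum principle. Give $\mathbb R^\Gamma$ the inner product $\langle U,V\rangle=|\Gamma|^{-1}\sum_aU(a)V(a)$. Define
$$A_1U(a)=h^{-2}\sum_{a'\sim a}\big(U(a)-U(a')\big),$$
where $a'\sim a$ means $a'\in\Gamma$ and $a'=a\pm he_i$ for some $i\le m$. Let $RU(a)$ be $U(a)$ minus the average of $U$ over the fiber $\{a':Sa'=Sa\}$. Set
$$A=A_1+|\Gamma|R,\qquad L=A_1^s+R,\qquad s=\begin{cases}1/4,&m\le2,\\1/2,&m=3,\\3/4,&m\ge4.\end{cases}$$
The operators $A_1$ and $R$ act on different coordinates. Thus $A$ and $L$ commute. Both are symmetric and positive semidefinite, with the constants as their null space. Let $G$ be the pseudoinverse of $AL$.

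**Lemma 4 (Size of the grid kernel).** *We have $LV(a)=\sum_{a'}\nu(a,a')(V(a)-V(a'))$ for symmetric rates $\nu\ge0$ whose graph is connected. There are numbers $K,M$ such that, for all $a$,*
$$|\Gamma|G_{aa}\le K,\qquad\sum_{a'}\nu(a,a')\|a-a'\|\le M,\qquad KM\le C\Lambda(h).$$
*Here $\Lambda(h)$ is $1$ for $m\le2$, $\log^2(2/h)$ for $m=3$, and $h^{3-m}$ for $m\ge4$.*

**Lemma 5 (Bias of the grid kernel).** *Let $\|\mu\|_*^2=K^{-1}|\Gamma|\,\mu^\top G\mu$, and let $q'$ minimize (8).*

1. *If $p=2$, then $\mathbb W_1(q',q)\le m\lambda KM$.*
2. *If $p=1$ and $4m^{3/2}\lambda^2KM<1$, then $q'=q$.*

The proof bounds $A$ applied to the optimal discriminator from one side. This step is modeled on the one-sided Laplacian bound in the biharmonic obstacle problem [6].

**Theorem 2 (The least bias of a kernel loss).** *In the setting of §2, for all sufficiently small $\lambda>0$,*
$$B_1(\lambda)=\begin{cases}0,&m\le2,\\ e^{-\Theta(1/\lambda)},&m=3,\\ \Theta(\lambda^{2/(m-3)}),&m\ge4,\end{cases}\qquad\quad B_2(\lambda)\asymp\begin{cases}\lambda,&m\le2,\\ \lambda\log^2(1/\lambda),&m=3,\\ \lambda^{1/(m-2)},&m\ge4.\end{cases}$$
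*For $m\le2$, one kernel attains $B_1(\lambda)=0$ for all such $\lambda$.*

> **Corollary 2.** An admissible kernel and a weight $\lambda>0$ with $\mathrm{Bias}_\lambda(\mathrm{MMD}_k)=0$ exist if and only if $m\le2$.

### 5.1 Kernel Losses vs. General Losses

**First**, the sampling rate alone does not explain the bias of the MMD. For $m=3$, an unbiased root-$n$ IPM exists, but no kernel gives one. For every $m\ge4$, the ratio $B(\lambda)/B_1(\lambda)$ tends to zero with $\lambda$. The additional obstruction is a kink of the OT potential along a hyperplane of unknown position and direction.

**Second**, squaring the MMD worsens the best possible bias in every dimension. For large $m$, it roughly halves the exponent.

## 6 Conclusion

For the quadratic content loss, worst-case bias extends from the smooth losses of [11] to all root-$n$ losses exactly when $m\ge4$. Table 1 shows how far a better loss can reduce it. The order for general losses at $m=4$ remains undetermined here. Our results concern population solutions, and the grid losses are too large for image data. Whether the structure of natural images permits smaller bias is a separate question.

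## A Proofs

### Proof of Lemma 1

Suppose first that $\mathbb P$ is absolutely continuous. Every minimizer satisfies $\lambda\,\mathrm{Cost}(\mathbb P,\mathbb Q^\lambda)\le\mathcal F(\mathbb Q')$. The right-hand side of the claim is therefore at most $\mathrm{Cost}(\mathbb P,\mathbb Q)-\mathrm{Cost}(\mathbb P,\mathbb Q^\lambda)$, which is at most $2\sqrt m\,\mathbb W_1(\mathbb Q^\lambda,\mathbb Q)$ by (4). The right-hand side is continuous in $\mathbb P$, and absolutely continuous measures are dense. This gives the general case. ∎

### Proof of Lemma 2

Call the difference between the objective of (8) at $q'$ and its minimum the *excess*. It is continuous in $(\mathbb P,q,q')$. It is positive on the compact set of triples with $\mathbb W_1(q',q)\ge\varepsilon+h$, so it is at least some $\varepsilon_0>0$ there.

For $0<\eta\le h/4$, let $\phi_a(y)$ be proportional to $(\eta-\operatorname{dist}(y,I_a))_+$, normalized to have sum one. Then $\phi_a=1$ on the cube $I_a^\eta$ with center $a$ and side $h-2\eta$. Assigning to $y$ the label $a$ with probability $\phi_a(y)$ shows that, for every $\mathbb Q'$,
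$$\mathbb W_1(\mathbb Q',\phi(\mathbb Q'))\le\sqrt d\,h,\qquad\widetilde{\mathrm{Cost}}(\mathbb P,\phi(\mathbb Q'))\le\mathrm{Cost}(\mathbb P,\mathbb Q')+C\eta.$$

Conversely, take any $q'$ and an optimal plan for $\widetilde{\mathrm{Cost}}(\mathbb P,q')$. Replace each pair $(x,a)$ by $(x,y)$, where $y$ is the point of $I_a^\eta$ nearest to $(x,0)$. The new second marginal $\mathbb Q'$ satisfies
$$\phi(\mathbb Q')=q',\qquad \mathrm{Cost}(\mathbb P,\mathbb Q')\le\widetilde{\mathrm{Cost}}(\mathbb P,q')+C\eta.$$

Consequently, $\phi(\mathbb Q^\lambda)$ has excess at most $C\lambda\eta$ for the target $q=\phi(\mathbb Q)$. Choose $\eta$ so that this is less than $\varepsilon_0$. Then $\mathbb W_1(\mathbb Q^\lambda,\mathbb Q)\le\varepsilon+h+2\sqrt d\,h$. ∎

### Proof of Theorem 1

**Upper bounds.** Put $\|\mu\|_{\mathcal C}=\sup_{f\in\mathcal C}|\int f\circ S\,d\mu|$. We combine two classical facts, as is done for OT potentials in [8].

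- By Bronshtein's theorem on bounded convex Lipschitz functions [5], the sup-norm covering numbers of $\mathcal C$ satisfy $\log\mathcal N(\mathcal C,t)\le Ct^{-m/2}$.
- Dudley's bound [17, §2.14] states that a class $\mathcal G$ of functions bounded by $b$ satisfies
$$\sqrt n\,\mathbb E\sup_{g\in\mathcal G}\Big|\int g\,d(\widehat{\mathbb Q}_n-\mathbb Q)\Big|\le C\int_0^b\sqrt{\log(2\mathcal N(\mathcal G,t))}\,dt.$$

For $m\le3$ the integral converges, so $\mathbb E\|\widehat{\mathbb Q}_n-\mathbb Q\|_{\mathcal C}\le C_1n^{-1/2}$ for a constant $C_1$. Thus
$$\mathcal D(\mathbb Q',\mathbb Q)=\tfrac1{2C_1}\|\mathbb Q'-\mathbb Q\|_{\mathcal C}+\tfrac12\|\mathbb Q'-\mathbb Q\|_{k_G}$$
is a root-$n$ IPM. If $\lambda\le1/(2C_1)$, then (6) gives $\mathcal F(\mathbb Q')\ge\mathcal F(\mathbb Q)+\frac12\|\mathbb Q'-\mathbb Q\|_{k_G}$. Hence $\mathbb Q$ is the only minimizer.

For $m\ge4$, consider (8) with $p=1$ and
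$$\|\mu\|_*=\lambda\|\mu\|_{\mathcal C}+\tfrac12\|\mu\|_{\ell^2(\Gamma)}.$$
As a function of $Sa\in\mathcal X$, the last expression in (7) is $2\sqrt m$-Lipschitz and has a $1$-Lipschitz gradient. So (6) also holds for $\widetilde{\mathrm{Cost}}$, with some $f\in\mathcal C$. As above, $q$ is the only minimizer. Lemma 2 gives a loss with bias at most $3\sqrt d\,h$. This loss is an IPM because a seminorm is a supremum of linear forms.

It remains to ensure (3). Give each sample $y_i$ an independent label $a$ with probability $\phi_a(y_i)$. The labels are independent samples from $q=\phi(\mathbb Q)$, and their empirical measure $\hat q_n$ has conditional mean $\phi(\widehat{\mathbb Q}_n)$. By Jensen's inequality, it suffices to have $\mathbb E\|\hat q_n-q\|_*\le n^{-1/2}$. Computing variances gives
$$\mathbb E\|\hat q_n-q\|_{\ell^2}\le n^{-1/2},\qquad\mathbb E\|S_\#(\hat q_n-q)\|_{\ell^1}\le N^{m/2}n^{-1/2}.$$
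Apply Dudley's bound to a minimal $h^2$-net of $\mathcal C$, and bound the approximation error by the second inequality. We obtain
$$\sqrt n\,\mathbb E\|\hat q_n-q\|_{\mathcal C}\le C\int_0^C\max(t,h^2)^{-m/4}dt+h^2N^{m/2}\le\begin{cases}C\log(2/h),&m=4,\\Ch^{2-m/2},&m\ge5.\end{cases}$$
Choose the largest $N$ for which the last bound is at most $1/(2\lambda)$. Then (3) holds. For small $\lambda$, the bias is at most $e^{-\kappa/\lambda}$ if $m=4$, and at most $C\lambda^{2/(m-4)}$ if $m\ge5$.

**Lower bound for $m\ge5$.** Let $\mathbb Q$ be uniform on $\mathcal X\subset\mathcal Y$. By (3), some realization of the sample satisfies $\mathcal D(\widehat{\mathbb Q}_n,\mathbb Q)\le n^{-1/2}$.

Let $v_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball, and put $r=2(nv_m)^{-1/m}$. The points within distance $t$ of the sample have $\mathbb Q$-measure at most $(t/r)^m$. Hence
$$\mathbb W_1(\widehat{\mathbb Q}_n,\mathbb Q)\ge\int_0^r\big(1-(t/r)^m\big)dt=\frac{mr}{m+1}\ge0.4\sqrt m\,n^{-1/m}.$$

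Take an absolutely continuous $\mathbb P$ on $\mathcal X$ with $\mathbb W_2(\mathbb P,\widehat{\mathbb Q}_n)\le\eta$. The inequality $\mathcal F(\mathbb Q^\lambda)\le\mathcal F(\widehat{\mathbb Q}_n)$ gives $\mathbb W_2^2(\mathbb P,S_\#\mathbb Q^\lambda)\le2n^{-1/2}/\lambda+\eta^2$. Since $S$ is $1$-Lipschitz, the triangle inequality yields
$$\mathbb W_1(\mathbb Q^\lambda,\mathbb Q)\ge0.4\sqrt m\,n^{-1/m}-\sqrt{2/\lambda}\;n^{-1/4}-2\eta.$$
Put $u=(50/(m\lambda))^{2m/(m-4)}\ge1$ and $n=\lceil u\rceil\le2u$. Then the second term is at most half of the first. Letting $\eta\to0$ and using $0.2\cdot2^{-1/5}>1/6$ proves (9).

**Lower bound for $m=4$.** We use a multiscale construction in the manner of Ajtai, Komlós and Tusnády [1]. Again let $\mathbb Q$ be uniform on $\mathcal X$.

*Step 1: a family of potentials.* Let $\psi$ be a compactly supported orthonormal wavelet of class $C^3$ [9]. Consider the functions
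$$\Psi_{j,a}(z)=4\cdot2^{2j}\,\psi^{\otimes4}(2^jz-a),\qquad a\in\mathbb Z^4,\quad j_0\le j<j_0+J,$$
keeping those supported in $[-\frac12,\frac12]^4$. They are centered and orthonormal in $L^2(\mathbb Q)$. For a large constant $j_0$, level $j$ contains $\Theta(2^{4j})$ of them, and their supports have bounded overlap. Let $r\asymp2^{4J}$ be their total number.

Write $f_\theta=\sum\theta_{j,a}\Psi_{j,a}$. Let $\mathcal T\subset\mathbb R^r$ consist of those $\theta$ for which $\|\nabla^2f_\theta\|\le1/2$ everywhere, in the Frobenius norm. For such $\theta$, the support condition gives $\|\nabla f_\theta\|\le1/4$ and $\|\theta\|=\|f_\theta\|_{L^2(\mathbb Q)}\le C$. Thus
$$H(\xi)=\max_{\theta\in\mathcal T}\theta\cdot\xi$$
is $C$-Lipschitz.

Fix a sample $y_1,\dots,y_n$ and $\theta\in\mathcal T$. The measure $\mathbb P=(\mathrm{id}-\nabla f_\theta)_\#\widehat{\mathbb Q}_n$ is supported in $\mathcal X$. For $x=y_i-\nabla f_\theta(y_i)$, the convex function $z\mapsto\frac12\|x-z\|^2-f_\theta(z)$ is minimized at $y_i$. Integrating this fact against an optimal coupling of $\mathbb P$ and $\mathbb Q$ gives
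$$\mathrm{Cost}(\mathbb P,\mathbb Q)-\mathrm{Cost}(\mathbb P,\widehat{\mathbb Q}_n)\ge\int f_\theta\,d(\mathbb Q-\widehat{\mathbb Q}_n).$$
Apply Lemma 1, maximize over $\theta$, and take expectations. With $\xi_n=-n^{-1/2}\sum_i(\Psi_{j,a}(y_i))_{j,a}$, we get
$$4\sqrt n\,\mathrm{Bias}_\lambda(\mathcal D)\ge\mathbb EH(\xi_n)-1/\lambda. \tag{10}$$

*Step 2: the Gaussian case.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^r$. Define $\theta$ level by level, writing $f_{<j}$ for the sum over the earlier levels. Call $(j,a)$ *active* if $\|\nabla^2f_{<j}\|\le1/4$ throughout the support of $\Psi_{j,a}$. Put $\theta_{j,a}=\epsilon\,2^{-4j}\operatorname{sign}(\gamma_{j,a})$ for active indices and $\theta_{j,a}=0$ otherwise.

Level $j$ contributes at most $C\epsilon$ to the second derivatives and at most $C\epsilon2^j$ to the third. At any point, consider the last level with an active function whose support contains that point. This shows $\|\nabla^2f_\theta\|\le1/4+C\epsilon$, so $\theta\in\mathcal T$ for small $\epsilon$.

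At a fixed point $z$, the sequence $\nabla^2f_{<j}(z)$ is a martingale with increments bounded by $C\epsilon$. Its second moment is at most $C\epsilon^2J$. By the bound on third derivatives, $\nabla^2f_{<j}$ oscillates by at most $C\epsilon$ on the support of $\Psi_{j,a}$.

Take $\epsilon$ to be a small constant times $J^{-1/2}$. By Chebyshev's inequality, each index is active with probability at least $1/2$. This event is independent of $\gamma_{j,a}$. Hence
$$\mathbb EH(\gamma)\ge\mathbb E\,\theta\cdot\gamma\ge\kappa\epsilon J\ge\kappa\sqrt J.$$

*Step 3: comparison.* Put $\bar H(\xi)=\mathbb EH(\xi+r^{-1/2}\gamma)$. Then $|\bar H-H|\le C$, and the third derivatives of $\bar H$ in unit directions are bounded by $Cr$. The vectors $(\Psi_{j,a}(y_i))_{j,a}$ are independent and centered. They have identity covariance and norm at most $C\sqrt r$.

Replace them by independent Gaussian vectors one at a time. In Taylor's formula the terms of order at most two have equal expectations, so each replacement changes the expectation of $\bar H$ by at most $Cr\cdot r^{3/2}n^{-3/2}$. For $n=r^5$, we conclude that $\mathbb EH(\xi_n)\ge\kappa\sqrt J-C$.

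Choose $J=\lceil C_2/\lambda^2\rceil$ with $C_2$ large. The right-hand side of (10) is then at least $1$, while $n\le C2^{20J}$. Therefore $\mathrm{Bias}_\lambda(\mathcal D)\ge e^{-C/\lambda^2}$. ∎

### Proof of Lemma 3

We average over translations and rotations, as in geometric discrepancy theory [4]. Let $\mu=\sigma\otimes w$, which is supported in $\{\|z\|\le\frac12\}$.

Let $\omega=(\omega_1,\omega')$ be uniform on the unit sphere. The event $\|\omega'\|\le t$ has probability at most $Ct^{m-1}$. Also $|\hat w(\zeta)|^2\le C(1+\|\zeta\|)^{-m}$. Summing over dyadic ranges of $\|\omega'\|$ gives $\mathbb E|\hat w(r\omega')|^2\le Cr^{1-m}$ for all $r>0$. Hence
$$\sup_{r>0}\mathbb E|\hat\mu(r\omega)|^2\le C\alpha^2.$$

Let $\Phi$ be a feature map of $k$ on $\mathcal X$, extended by zero to $\mathbb R^m$. Then $\int\|\Phi\|^2\le2^m$. For a uniformly random orthogonal matrix $O$, Plancherel's identity gives
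$$\mathbb E\int_{\mathbb R^m}\Big\|\int\Phi(v+Oz)\,d\mu(z)\Big\|^2dv=(2\pi)^{-m}\int\|\hat\Phi(\xi)\|^2\,\mathbb E|\hat\mu(O^\top\xi)|^2d\xi\le C\alpha^2.$$
For $\|v\|\le1/2$, the map $g(z)=v+Oz$ sends $\{\|z\|\le\frac12\}$ into $\mathcal X$, and the integrand on the left equals $\|g_\#\mu\|_k^2$. Some such pair $(v,O)$ therefore satisfies the claim. ∎

### Proof of Lemma 4

**Jump rates.** We use the identity $A_1^s=C_s\int_0^\infty(I-e^{-tA_1})\,t^{-1-s}dt$, where $C_s>0$. The matrix $e^{-tA_1}$ is symmetric and stochastic. For $t>0$, it has positive entries between points that differ only in the first $m$ coordinates. The operator $R$ contributes equal positive rates within each fiber, of total rate at most one. This gives the representation of $L$ and the connectivity.

The walk with transition matrix $e^{-tA_1}$ is obtained from a free lattice walk by folding along the faces of the cube. The free walk makes steps of length $h$ at total rate $2m/h^2$, and folding is $1$-Lipschitz. So the mean displacement at time $t$ is at most $C\min(t/h,\sqrt t,1)$. We may therefore take
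$$M=2\sqrt d+C\int_0^\infty\min(t/h,\sqrt t,1)\,t^{-1-s}dt\le C\begin{cases}1,&m\le2,\\\log(2/h),&m=3,\\h^{-1/2},&m\ge4.\end{cases}$$

**Diagonal.** The operator $R$ is an orthogonal projection. On its range, $A\ge|\Gamma|$ and $L\ge1$. This part of $G$ contributes at most $1$ to $|\Gamma|G_{aa}$.

On the null space of $R$, we have $AL=A_1^{1+s}$. There $A_1$ has an orthonormal eigenbasis of products of cosines, indexed by $\ell\in\{0,\dots,N-1\}^m$ and bounded by $2^{m/2}$. The eigenvalues are $N^2\sum_i\sin^2(\pi\ell_i/(2N))\ge\|\ell\|^2$. We may take
$$K=1+2^m\sum_{\ell\ne0}\|\ell\|^{-2-2s}\le C\begin{cases}1,&m\le2,\\\log(2/h),&m=3,\\h^{7/2-m},&m\ge4.\end{cases}$$
Multiplying the two estimates completes the proof. ∎

### Proof of Lemma 5

Suppose $q'\ne q$, and put
$$\rho=|\Gamma|(q'-q),\qquad\delta=\|q'-q\|_*>0,\qquad\tau=\lambda K\delta^{2-p}/p,\qquad U=G\rho/\tau.$$
The Euclidean gradient of $\|\cdot-\,q\|_*^p$ at $q'$ is $\lambda U$.

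**Step 1: optimality.** Let $\pi$ be an optimal plan for $\widetilde{\mathrm{Cost}}(\mathbb P,q')$. Let $\pi'$ send each $x$ to the first minimizer of $\tilde c(x,\cdot)+U$ in a fixed ordering of $\Gamma$. Differentiating the objective along $(1-t)\pi+t\pi'$ at $t=0$ gives $\int(\tilde c+U)\,d(\pi'-\pi)\ge0$. Hence $\pi$ is also concentrated on minimizers. In particular, every $a$ with $q'(a)>0$ minimizes $\tilde c(x,\cdot)+U$ for some $x\in\mathcal X$.

**Step 2: a bound on the support.** Fix such $a$ and $x$. Since $\tilde c(x,\cdot)$ is constant on fibers, $RU(a)\le0$. Moreover,
$$A_1U(a)\le h^{-2}\sum_{a'\sim a}\big(\tilde c(x,a')-\tilde c(x,a)\big).$$
If a neighbor $a\pm he_i$ lies outside $\mathcal Y$, its $i$th coordinate is at least as far from $x_i$ as $a_i$ is. Including it in the sum through the formula in (7) therefore adds a nonnegative term. After these additions, the sum consists of $m$ second differences, each at most $h^2$. Thus
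$$AU(a)\le m\quad\text{whenever }q'(a)>0. \tag{11}$$

**Step 3: the maximum principle.** Let $V=AU$. Then $\langle V,1\rangle=0$ and $\tau LV=\rho\ne0$, so $V$ is not constant. By connectivity, some maximum point $a$ of $V$ has a positive jump rate to a point where $V$ is smaller. At this maximum point $LV(a)>0$, and hence $q'(a)>q(a)\ge0$. Now (11) gives $\max V\le m$. Since $V$ has mean zero, $\langle|V|,1\rangle\le2m$.

**Step 4: the Wasserstein bound.** Every $1$-Lipschitz function $g$ satisfies $|Lg|\le M$. By Kantorovich–Rubinstein duality,
$$\mathbb W_1(q',q)=\sup_g\langle g,\rho\rangle=\tau\sup_g\langle Lg,V\rangle\le2m\tau M.$$
For $p=2$, we have $\tau=\lambda K/2$, which gives the first claim.

For $p=1$, comparing the objective at $q'$ and at $q$ gives $\delta\le2\sqrt m\,\lambda\,\mathbb W_1(q',q)$. Since $\tau=\lambda K\delta$, we get
$$\mathbb W_1(q',q)\le4m^{3/2}\lambda^2KM\,\mathbb W_1(q',q).$$
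Under the assumption of the second claim, this contradicts $q'\ne q$. ∎

### Proof of Theorem 2

**Upper bounds.** Apply Lemma 2 to the seminorm of Lemma 5. The resulting loss is $\mathrm{MMD}_k^p$ for
$$k(y,y')=K^{-1}|\Gamma|\sum_{a,a'}\phi_a(y)\,G_{aa'}\,\phi_{a'}(y').$$
This kernel is continuous and positive semidefinite. It is admissible because $|G_{aa'}|\le\max_aG_{aa}\le K/|\Gamma|$. Lemmas 2, 4 and 5 give
$$B_2(\lambda)\le C\big(h+\lambda\Lambda(h)\big),\qquad B_1(\lambda)\le Ch\quad\text{if }\lambda^2\Lambda(h)\le\kappa.$$
For $B_2$, take $h\asymp\lambda$ when $m\le3$ and $h\asymp\lambda^{1/(m-2)}$ when $m\ge4$. For $B_1$ and $m\ge3$, take the smallest $h=2/N$ with $\lambda^2\Lambda(h)\le\kappa$. These choices give the stated upper bounds.

**One unbiased kernel for $m\le2$.** The potential $f$ in (6) is defined on all of $\mathbb R^m$, and $\frac12\|\cdot\|^2-f$ is convex and $\sqrt m$-Lipschitz. Normalize $f(0)=0$. Let $F=\chi f$, where $\chi$ is a fixed smooth compactly supported function equal to one on $\mathcal X$.

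The Hessian of a Lipschitz convex function is a matrix-valued measure whose mass on a bounded set is controlled by the Lipschitz constant. So $\nabla F$ is bounded in $L^\infty\cap BV$, uniformly in $\mathbb P,\mathbb Q$. It follows that
$$\|\nabla F(\cdot+v)-\nabla F\|_{L^2}^2\le C\min(\|v\|,1).$$
Integrating against $\|v\|^{-m-1/2}dv$ gives $\|F\|_{H^{5/4}}\le C$.

Since $5/4>m/2$, the space $H^{5/4}(\mathbb R^m)$ has a bounded continuous reproducing kernel. Rescale it to a kernel $k_0$ with $k_0(z,z)=1$, and put
$$k(y,y')=\tfrac12k_0(Sy,Sy')+\tfrac12k_G(y,y').$$
Then $|\int f\circ S\,d\mu|\le C\|\mu\|_k$ for every finite signed measure $\mu$. By (6),
$$\mathcal F(\mathbb Q')\ge\mathcal F(\mathbb Q)+(1-C\lambda)\|\mathbb Q'-\mathbb Q\|_k .$$
For $\lambda<1/C$, the only minimizer is $\mathbb Q$.

**Lower bound for $B_2$ when $m\le2$.** We use the mixture perturbation of [11]. Take $\mathbb P=\delta_0$, $\mathbb Q=\delta_{e_1}$ and $\mathbb Q'=(1-t)\mathbb Q+t\delta_0$. Lemma 1 gives $2\sqrt m\,B_2(\lambda)\ge t/2-4t^2/\lambda$. At $t=\lambda/16$, this equals $\lambda/64$.

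**Lower bounds for $m\ge3$.** Let $\sigma$ satisfy the assumptions of Lemma 3. Suppose also that it is even and that
$$\int|\sigma|\le1,\qquad\int\sigma=\int t^2\sigma(t)\,dt=0.$$
Choose an even probability density $u$ on $[-\frac14,\frac14]$ with $u\ge|\sigma|$. Define
$$\mathbb P=\tfrac12(\delta_{e_1/2}+\delta_{-e_1/2}),\qquad\mathbb Q=u\otimes w,\qquad\mathbb Q'=(u+\sigma)\otimes w.$$
Both targets give mass $1/2$ to each side of $\{z_1=0\}$. It is therefore optimal to match each $z$ with the nearer atom of $\mathbb P$, at cost $\frac12\|z\|^2-\frac12|z_1|+\frac18$. The moment conditions give
$$\mathrm{Cost}(\mathbb P,\mathbb Q)-\mathrm{Cost}(\mathbb P,\mathbb Q')=\tfrac12\int|t|\sigma(t)\,dt.$$
Given an admissible kernel, move all three measures by the isometry of Lemma 3. This preserves the transport costs. Lemma 1 then yields
$$2\sqrt m\,B_p(\lambda)\ge\tfrac12\int|t|\sigma(t)\,dt-C\alpha^p/\lambda. \tag{12}$$

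To choose $\sigma$, fix a smooth even function $\zeta$ supported in $[-\frac14,\frac14]$ and equal to $t^{2m}$ near zero. Let $b$ be the positive multiple of $\zeta^{(2m+2)}$ with $\int|b|=1$. Integration by parts shows that the moments of $b$ of order at most $2m+1$ vanish, and that
$$\beta:=\int|t|b(t)\,dt>0,\qquad|\hat b(t)|\le C\min(|t|^{2m+2},1).$$
For $0<h\le1$, write $b_h(t)=h^{-1}b(t/h)$.

*Case $m\ge4$.* Take $\sigma=b_h$. Then $\int|t|\sigma(t)\,dt=\beta h$, and we may take $\alpha=Ch^{(m-1)/2}$. By (12),
$$2\sqrt m\,B_p(\lambda)\ge\beta h/2-Ch^{p(m-1)/2}/\lambda.$$
Let $h$ be a small constant times $\lambda^{2/(p(m-1)-2)}$. The right-hand side is then at least $\beta h/4$. The exponent equals $2/(m-3)$ for $p=1$ and $1/(m-2)$ for $p=2$.

*Case $m=3$.* Let $h=2^{-J}$ and take
$$\sigma=\frac h2\sum_{j=0}^J2^j\,b_{2^{-j}}.$$
Then $\int|\sigma|\le1$ and $\int|t|\sigma(t)\,dt=\beta h(J+1)/2$. For $t\neq0$,
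$$|\hat\sigma(t)|\le\frac{h|t|}2\sum_{j\in\mathbb Z}\frac{|\hat b(2^{-j}t)|}{2^{-j}|t|}\le Ch|t|,$$
because the terms decay geometrically on both sides of $2^j\approx|t|$. Thus we may take $\alpha=Ch$, with $C$ independent of $J$. Inequality (12) becomes
$$2\sqrt3\,B_p(\lambda)\ge\beta Jh/4-Ch^p/\lambda.$$

For $p=1$, take $J=\lceil8C/(\beta\lambda)\rceil$. The right-hand side is at least $\beta J2^{-J}/8$, which gives $B_1(\lambda)\ge e^{-C/\lambda}$.

For $p=2$, take $h=2^{-J}$ within a factor of two of $\kappa\lambda\log(1/\lambda)$, with $\kappa$ small. For small $\lambda$ we have $J\ge\log(1/\lambda)$, so the subtracted term is at most $\beta Jh/8$. Hence $B_2(\lambda)\ge\kappa\lambda\log^2(1/\lambda)$. ∎

Corollaries 1 and 2 follow from Theorems 1 and 2 and the monotonicity of $B$ and $B_1$.
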